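# Theory of Exponential Acceleration of Decision Making by Negatively Correlated Gaussian Time Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

The laser chaos decision-maker solves two-armed bandit problems by comparing a time series with an adjustable threshold. Experiments and numerical models indicate that negative autocorrelation helps, but they leave open how large the gain can be and which autocorrelation is best. We answer both questions for the unit-step rule without forgetting, driven by a Gaussian series with autocorrelation $\lambda^{|t|}$. The sum of the reward probabilities is fixed in $(1,2)$, and their difference $\delta$ tends to zero. We measure the number of plays needed to reach a prescribed correct decision rate from the worst initial threshold, minimized over the signal amplitude and the number of threshold levels. For white noise, and for every fixed $\lambda\in(-1,1)$, this adaptation time is $\exp(\Theta(1/\delta))$. For a suitable $\lambda=-1+\Theta(\delta^2)$ it is $O(\delta^{-2})$, the best order possible for any bandit algorithm. This order is attained only when $1+\lambda$ is of order $\delta^2$. No choice of $\lambda\ge0$, even one depending on $\delta$, gives a polynomial time.

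## 1. Introduction

Chaotic semiconductor lasers can drive decision-making at gigahertz rates [1]. A sampled waveform is compared with a threshold, the comparison selects one of two slot machines, and the result of the play moves the threshold. Performance is best when successive samples are negatively correlated [1], and the effect persists for Fourier transform surrogates of the waveform [2].

Okada *et al.* [3] asked for the mechanism of this acceleration and for a way to derive the optimal autocorrelation from the problem at hand. They simulated Gaussian signals with autocorrelation coefficient $\lambda$, and they evaluated a Markov chain model with a two-level signal. For the two-level model, Yamagami *et al.* [4] found numerically that negative autocorrelation helps when the reward probabilities sum to more than one. They proved that it has no effect when the sum equals one. Kim [5] gave a local criterion, evaluated numerically, for the favorable sign of a weak correlation in a related model. These studies do not determine how the gain or the optimal $\lambda$ scales with the difficulty of the problem.

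Here we determine this scaling for Gaussian signals, unit threshold steps, and reward probabilities that are close to each other and sum to more than one. Correlation alone reduces the worst-case adaptation time from exponential to quadratic in $1/\delta$.

The mechanism is as follows. When both machines usually win, the rule reinforces whichever machine is being played, so both ends of the threshold range are traps. Telling the machines apart takes roughly $1/\delta$ threshold levels, and escape from the wrong trap is then exponentially slow. A signal with $\lambda$ near $-1$ is $(-1)^t$ times a slowly varying envelope. While the envelope exceeds the threshold range, the machines are played in turn and the reinforcement cancels. The threshold then accumulates the difference of the rewards, as in Wald's paired sequential test [6]. The best $\lambda$ makes these bursts last about as long as one test. One can also cancel the reinforcement by tuning the penalty parameter, but this requires knowing or estimating the sum of the reward probabilities [7]. Our design does not use that sum.

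An optimal correlation time for barrier crossing is familiar as resonant activation [8]. The additional difficulty here is that the designer also chooses the barrier, so a lower bound must show that every accurate design has a high one. The finite-memory bound of Cover and Hellman [9] does not apply, because a correlated signal makes the automaton time-varying, and time-varying rules can evade that bound [10]. We therefore prove a lower bound on the number of threshold levels that needs no assumption on the correlations of the signal.

Section 2 defines the decision-maker, and Section 3 states the results. Section 4 develops a backward random walk and three estimates. Section 5 proves the theorems, and Section 6 concludes.

## 2. Laser Chaos Decision Maker: Model and Adaptation Time

Machines A and B win independently with probabilities $P_A>P_B$. Put
$$\delta=P_A-P_B,\qquad q=P_A+P_B-1 .$$
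The threshold $T(t)$ takes values in $\{-N,\dots,N\}$, with $N\ge1$. Machine A is selected at time $t$ if $s(t)>T(t)$, and B otherwise. The threshold decreases by one if A wins or B fails, and increases by one otherwise. It is then clipped to $[-N,N]$. This is the rule of [3, Section 4] and [4], with $\Delta=\Omega=\alpha=1$.

The signal is $s(t)=w\,s_0(t)$, where $w>0$ is the amplitude. Throughout, $s_0$ is stationary and independent of the rewards, it has a continuous amplitude distribution, and $-s_0$ has the same law as $s_0$. The main example is the centered Gaussian signal with
$$\mathbb E[s(t)s(u)]=w^2\lambda^{|t-u|},\qquad -1<\lambda<1, \tag{1}$$
which models the surrogate series of [3, Section 3].

The correct decision rate $CDR(t)$ is the probability of selecting A at time $t$. Fix $\varepsilon\in(0,1/2)$. The *adaptation time* is
$$\tau=\min\{n:\ CDR(t)\ge1-\varepsilon\ \text{ for all }t\ge n\text{ and all }T(0)\},$$
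with $\min\emptyset=\infty$. We allow any initial threshold because a change of environment can leave the threshold at the wrong end. For a given $s_0$, let
$$\tau^*=\inf_{N\ge1,\ w>0}\tau ,$$
and write $\tau^*(\lambda)$ for the signal (1). Thus every signal is compared at its own best tuning.

Except in Theorem 1 and the remark in Section 3, $q\in(0,1)$ is fixed and $\delta$ is sufficiently small. Positive constants $c,C$ may change from line to line. Unless otherwise stated, they and the required smallness of $\delta$ depend only on $\varepsilon$ and $q$.

There is a standard benchmark. Suppose an algorithm selects the better machine at time $n$ with probability at least $1-\varepsilon$ under both labelings of the machines. The relative entropy between the two laws of its observations is at most $C\delta^2n$, so Pinsker's inequality gives
$$n\ge c\,\delta^{-2}. \tag{2}$$
By the symmetry of the signal, (2) applies to $\tau$.

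## 3. Effectiveness of Correlated Time Series: Main Results

The first theorem shows that negative autocorrelation reaches the benchmark.

**Theorem 1.** *There is a constant $C$, depending only on $\varepsilon$, with the following property. For every $\delta_0\in(0,1)$ there are $N$, $w$ and $\lambda$, with $\delta_0^2/C\le1+\lambda\le\delta_0^2$, such that the signal (1) gives*
$$\tau\le C\delta_0^{-2}$$
*simultaneously in all environments with $P_A+P_B\ge1$ and $P_A-P_B\ge\delta_0$.*

The second shows that signals with short memory are far slower.

**Theorem 2.** *Fix $q\in(0,1)$. The following hold for all sufficiently small $\delta$, where the constants and the required smallness may also depend on $S$ in (a) and on the law of $s_0$ in (b).*

*(a) Let $s_0$ be Gaussian with unit variance. Suppose its spectral density, normalized to equal $1$ for white noise, lies in $[1/S,S]$. Then*
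$$e^{c/\delta}\le\tau^*\le e^{C/\delta}.$$

*(b) Let $s_0$ be a signal as in Section 2, not necessarily Gaussian. Suppose that for each $x>0$ there is $p<1/2$ such that the probability that more than $p\ell$ of $\ell$ consecutive samples exceed $x$ decays exponentially in $\ell$. Then $\tau^*\ge\exp(c\delta^{-1/2})$.*

Part (a) covers (1) for each fixed $\lambda$, with $S=(1+|\lambda|)/(1-|\lambda|)$. The third theorem is uniform in $\lambda$, which may therefore depend on $\delta$.

**Theorem 3.** *Fix $q\in(0,1)$. For all sufficiently small $\delta$,*
$$\tau^*(\lambda)\ \ge\ \begin{cases}
c\min\{(1+\lambda)^{-1},\ \exp(c\delta^{-1/2})\}, & -1<\lambda<-1+\delta^2,\\[2pt]
c\,\delta^{-2}\exp\big(c\,(1+\lambda)^{1/4}\delta^{-1/2}\big), & -1+\delta^2\le\lambda<0,\\[2pt]
\exp(\delta^{-1/13}), & 0\le\lambda<1 .
\end{cases}$$

Theorems 1 and 3 together locate the optimal autocorrelation.

**Corollary.** *For fixed $q\in(0,1)$ and $\delta\to0$, we have $\inf_\lambda\tau^*(\lambda)=\Theta(\delta^{-2})$. Every choice $\lambda=\lambda(\delta)$ with $\tau^*(\lambda)=O(\delta^{-2})$ satisfies*
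$$1+\lambda=\Theta\big((P_A-P_B)^2\big).$$

**Remark.** Some restriction on the rewards is necessary. If $P_A<1/2$ and $\varepsilon$ is small in terms of $P_A$, then $\tau=\infty$ for every signal of Section 2.

To see this, suppose $\tau<\infty$. Let $\pi(x)$ and $e(x)$ be subsequential limits of the time-averaged probabilities of $\{T=x\}$ and $\{T=x,\text{ B selected}\}$. Then $\sum_xe(x)\le\varepsilon$. With $\rho=P_A/(1-P_A)<1$, balance of the flows between neighboring levels gives $\pi(x)\le\rho\pi(x+1)+2e(x)+2e(x+1)$. Iterating from $x<0$ to $-x$ and summing gives
$$\pi(T<0)\le\rho^2\pi(T>0)+4\varepsilon/(1-\rho).$$
However, selecting A requires $s>0$ or $T<0$, so $\pi(T<0)\ge1/2-\varepsilon$. These inequalities are incompatible for small $\varepsilon$.

## 4. Theoretical Model of the Threshold Dynamics

We use two standard inequalities [11].

- *Hoeffding–Azuma.* A martingale with $\ell$ increments bounded by $b$ ever deviates by $x$ from its start with probability at most $2e^{-x^2/(2\ell b^2)}$.
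- *Gaussian concentration.* A 1-Lipschitz function of a Gaussian vector whose covariance has operator norm at most $\sigma^2$ exceeds its mean by $x$ with probability at most $e^{-x^2/(2\sigma^2)}$.

### 4.1. A random walk that runs backward in time

For $q\ge0$, let $\omega_t$ be independent variables, independent of the signal, with
$$\Pr(\omega_t=\pm1)=\frac{1-q\pm\delta}{2},\qquad \Pr(\omega_t=0)=q. \tag{3}$$
Before clipping, let the threshold move by $-\omega_t$ if $\omega_t\ne0$. If $\omega_t=0$, let it move down when A is selected and up when B is selected. This reproduces the rule of Section 2.

The representation is monotone. Before clipping, the distance between two ordered thresholds driven by the same $s$ and $\omega$ cannot decrease, and their order is preserved. Raising the signal can only lower the threshold.

Fix $n$. Put $z_k=s(n-k)$, $\eta_k=\omega_{n-k}$ and $\langle z\rangle=\lceil z\rceil-\frac12$. Define a walk on the half-integers by
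$$Y_0=\langle z_0\rangle,\qquad Y_k=Y_{k-1}+\eta_k+\mathbf 1\{\eta_k=0\}\operatorname{sgn}(\langle z_k\rangle-Y_{k-1}), \tag{4}$$
where $\operatorname{sgn}0=0$. Stop it when it *exits at the top* ($Y>N$) or *at the bottom* ($Y<-N$). This walk chases the signal and has an additional upward drift $\delta$. It is a pathwise form of Siegmund's dual [12].

Let $F(n)$ be the probability of an exit at the top by step $n$. By stationarity, $F$ is nondecreasing.

**Lemma 1.** *For each $0\le k\le n$, machine A is selected at time $n$ if and only if $T(n-k)<Y_k$. The minimum of $CDR(n)$ over initial thresholds equals $F(n)$ and is attained at $T(0)=N$. Hence $\tau=\min\{n:F(n)\ge1-\varepsilon\}$.*

*Proof.* The case $k=0$ is the selection rule. Let $y=Y_{k-1}$. If $|y|>N$, the comparison with $y$ does not depend on the threshold, and the induction step is immediate.

Otherwise clipping does not affect the comparison. In one update, levels at most $y-\frac32$ end below $y$, and levels at least $y+\frac32$ end above it. The two levels $y\pm\frac12$ end below $y$ exactly when they move down. Both move down if the increment in (4) is $+1$, neither does if it is $-1$, and only the lower one does if it is $0$. This completes the induction. Taking $k=n$ gives the other assertions. ∎

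### 4.2. Accuracy requires many threshold levels

Replace $\delta$ in (3) by a parameter $\gamma\in[-\delta,\delta]$, and start at $T(0)=N$. Given the entire signal, put
$$g_t(x)=\Pr{}_\gamma(\text{A is selected at time }n\mid T(t)=x,\ s),\qquad J=\partial_\gamma g_0(N).$$
Reflection of (4) exchanges $\gamma$ with $-\gamma$ and the top with the bottom. Thus, if $F(n)\ge1-\varepsilon$, then $\mathbb Eg_0(N)$ is at least $1-\varepsilon$ at $\gamma=\delta$ and at most $\varepsilon$ at $\gamma=-\delta$. Therefore
$$\mathbb EJ\ge c/\delta\quad\text{for some }\gamma\in[-\delta,\delta]. \tag{5}$$

The function $g_t$ is nonincreasing in $x$, and each of its values is an average of values of $g_{t+1}$. Consequently,
$$g_t(N)\text{ is nonincreasing in }t,\qquad g_t(-N)\text{ is nondecreasing in }t. \tag{6}$$

**Lemma 2.** *For every realization of the signal, $J\le CN\log(2+n/N^2)$. Hence $F(n)\ge1-\varepsilon$ implies*
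$$1/\delta\le CN\log(2+n/N^2).$$

*Proof.* Condition on the signal. Let $0=\sigma_0<\sigma_1<\cdots$ be the times before $n$ at which $|T|=N$, with $n$ appended. Let $\Delta_j$ be the increment of the martingale $g_t(T(t))$ from $\sigma_j$ to $\sigma_{j+1}$.

The scores $\xi_t=\omega_t/(1-q+\gamma\omega_t)$ are independent, bounded and centered. Put $D_j=\sum_{\sigma_j\le t<\sigma_{j+1}}\xi_t$. Differentiating the product measure and using orthogonality of martingale increments gives
$$J=\mathbb E\Big[g_n(T(n))\sum_{t<n}\xi_t\Big]=\mathbb E\sum_j\Delta_jD_j\le\Big\|\sum_j|\Delta_j|\Big\|_2\ \Big\|\max_j|D_j|\Big\|_2 . \tag{7}$$

*The first factor.* If $T(\sigma_j)=N$, the negative part of $\Delta_j$ is at most $g_{\sigma_j}(N)-g_{\sigma_{j+1}}(N)$. By (6), these bounds sum to at most $1$. Likewise, the positive parts of the increments that start from $-N$ sum to at most $1$.

Each $\Delta_j$ has conditional mean zero, so $\mathbb E\sum_j|\Delta_j|\le4$. The same bound holds conditionally for every tail of the sum. Since $|\Delta_j|\le1$, expanding the square gives $\mathbb E(\sum_j|\Delta_j|)^2\le2\cdot4\cdot5$.

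*The second factor.* We first show that, from any state, the threshold visits $\pm N$ within $m=\lceil CN^2\rceil$ steps with probability at least $1/2$. We use a chain argument of Littlewood–Offord type [13].

Run the unclipped threshold for $m$ steps, and condition on the positions of the $m'$ nonzero values of $\omega$. Changing one of them from $-1$ to $+1$ lowers the final position by at least $2$. A maximal chain in $\{-1,1\}^{m'}$ therefore contains at most $N$ configurations whose final position is in $(-N,N)$.

The $k$th element of a uniformly random maximal chain is uniform among the configurations with $k$ plus signs. Hence the probability of ending in $(-N,N)$ is at most $N$ times the largest atom of a binomial distribution, and so at most $CN/\sqrt{m'}$. Also, $m'\ge(1-q)m/2$ except with probability $e^{-cm}$. The claim follows when $m/N^2$ is a large enough constant.

Now cut time into blocks of length $m$, and let $u$ be a positive integer. Some interval $[\sigma_j,\sigma_{j+1})$ meets more than $u$ blocks with probability at most $C(1+n/m)2^{-u}$. In a given window of $u$ blocks, the partial sums of $\xi$ oscillate by more than $uN$ with probability at most $2e^{-cu}$. Thus
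$$\Pr(\max_j|D_j|>uN)\le C(1+n/N^2)e^{-cu}.$$
The second factor in (7) is therefore at most $CN\log(2+n/N^2)$. The last assertion follows from (5). ∎

For a Gaussian signal with a broad spectrum, the logarithmic factor can be replaced by an additive term. This is what yields the sharp order of the exponent in Theorem 2(a).

**Lemma 3.** *For a signal as in Theorem 2(a) and $n\ge2$, we have $\mathbb EJ\le C(N+w+\log n)$, where $C$ may depend on $S$.*

*Proof.* Extend $g_t$ to be constant beyond $\pm N$, and put
$$H_t=g_t(T(t)-1)-g_t(T(t)+1)\ge0 .$$
Differentiating one transition at a time, as in Russo's formula [14], gives
$$\mathbb EJ=\tfrac12\sum_{t<n}\mathbb E\big[g_{t+1}(T(t)-1)-g_{t+1}(T(t)+1)\big]\le C\sum_{t\le n}\mathbb EH_t .$$
The inequality holds because each of $\omega_t=\pm1$ has probability at least $c$. We bound the last sum in three steps.

*Step 1: a sum rule.* Let $\mathcal F_t$ be generated by the whole signal and $\omega_0,\dots,\omega_{t-1}$. Call $t<n$ *interior* if $x=T(t)$ satisfies $|x|<N$. At such a time, the levels $x-1,x,x+1$ move in parallel unless $\omega_t=0$ and $s(t)$ separates them. Hence
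$$\mathbb E[H_{t+1}\mid\mathcal F_t]=H_t-qR_t, \tag{8}$$
where
$$R_t=\mathbf 1\{x<s(t)\le x+1\}\big(g_{t+1}(x)-g_{t+1}(x+2)\big)+\mathbf 1\{x-1<s(t)\le x\}\big(g_{t+1}(x-2)-g_{t+1}(x)\big).$$

At other times put $R_t=0$. At those times $H_t\le b_t$ and $H_{t+1}\le b_{t+1}$, where
$$b_t=g_t(N-2)-g_t(N)+g_t(-N)-g_t(-N+2).$$
Considering two consecutive values $\omega=1$ gives $g_{t-2}(N)-g_t(N)\ge c\,(g_t(N-2)-g_t(N))$, and the other end is similar. Thus $\sum_tb_t\le C$ by telescoping. Summing (8) now gives
$$\sum_t\mathbb ER_t\le C. \tag{9}$$

*Step 2: good times.* Let $m_t$ be the conditional mean of $s(t)$ given the other samples among $s(0),\dots,s(n)$. Their covariance matrix $\Sigma$ has eigenvalues in $[w^2/S,Sw^2]$, so the conditional variance lies in $[w^2/S,w^2]$.

Call an interior time *good* if $|T(t)|\le Kw$ and $|m_t|\le Kw$, where the constant $K$ is chosen below. None of $T(t)$, $m_t$ and $g_{t+1}$ involves $s(t)$. At a good time, each of the two intervals in $R_t$ therefore has conditional probability at least $c/(1+w)$. Since $H_t\le g_{t+1}(x-2)-g_{t+1}(x+2)$, (9) yields
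$$\sum_t\mathbb E[H_t;\ t\text{ good}]\le C(1+w). \tag{10}$$

We claim that, except with probability $Cn^{-2}$, every run of $\ell\ge\ell_0=C(N+\log n)$ consecutive interior times contains at least $\ell/10$ good times.

At an interior time, the conditional drift of $|T|$ is at least $q-\delta$ if $|s(t)|<|T(t)|$, and it is always at least $-q-\delta$. If $|s(t)|<|T(t)|$ for two thirds of the run, the total drift is at least $q\ell/4$, whereas the actual change is at most $N\le q\ell/8$. By Hoeffding–Azuma, this has probability at most $2e^{-c\ell}$. Otherwise $|T(t)|\le|s(t)|$ at $\ell/3$ times or more.

The vector $(m_t)$ equals $s-\operatorname{diag}(\Sigma^{-1})^{-1}\Sigma^{-1}s$, so its covariance has norm at most $Cw^2$. By Gaussian concentration, $\sum s(t)^2$ and $\sum m_t^2$ over the run are at most $Cw^2\ell$, except with probability $2e^{-\ell}$. For large $K$, each of $|s(t)|$ and $|m_t|$ then exceeds $Kw$ at most $\ell/10$ times. Since $\frac13-\frac2{10}>\frac1{10}$, a union bound over intervals proves the claim.

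*Step 3: all times.* Put $a_t=1-10\cdot\mathbf 1\{t\text{ good}\}$ and $Q_0=0$. Let $Q_{t+1}=(Q_t+a_t)^+$ at interior times, and $Q_{t+1}=0$ otherwise. Always $Q_t\le n$, and by the claim $\max_tQ_t\le\ell_0$ except with probability $Cn^{-2}$.

Since $Q_{t+1}$ is $\mathcal F_t$-measurable, (8) and the bound $H_t\le b_t$ at the ends give
$$\mathbb E[a_tH_t;\ t\text{ interior}]\le\mathbb E[Q_{t+1}H_{t+1}-Q_tH_t]+\mathbb E[Q_{t+1}R_t+Q_tb_t].$$
By (9) and $\sum_t b_t\le C$, the right side sums to at most $C\ell_0$. Adding ten times (10) and the contribution of the ends gives $\sum_t\mathbb EH_t\le C(N+w+\log n)$. ∎

### 4.3. Many threshold levels make adaptation slow

**Lemma 4.** *Let $s$ be Gaussian with variance $w^2$, and suppose $F(n)\ge1-\varepsilon$ with $n\ge2$. Then $w\le CN$, and the following hold.*

*(i) If all covariance matrices of $s$ have norm at most $Sw^2$, then $N\le CS\log n$, with $C$ independent of $S$.*

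*(ii) If $s$ is the signal (1) with $\lambda=-1+1/M$ and $2\le M\le\delta^{-2}$, then*
$$N/\sqrt M\le C\log\big(2+n/(N\sqrt M)\big).$$

*Proof.* If $z_0\le-N$, the walk exits at the bottom at once. Thus $\Pr(z_0\le-N)\le\varepsilon$, which gives $w\le CN$. For (i) and (ii), we may assume that $N$ exceeds a large constant.

Let $\psi$ equal $-1$ on $(-\infty,N/8]$, equal $1$ on $[N/4,\infty)$, and be linear in between. When $Y_{k-1}\ge N/2$, the increment in (4) is at most
$$u_k=\eta_k+\mathbf 1\{\eta_k=0\}\psi(z_k)=\delta+q\psi(z_k)+u_k'.$$
Given the signal, the $u_k'$ are independent, bounded and centered.

With probability at least $1/2-\varepsilon$, the walk starts below $0$ and exits at the top by step $n$. Its last climb from $N/2$ shows that
$$\Pr\Big(\sum_{k\in I}u_k\ge N/3\text{ for some interval }I\subset[1,n]\Big)\ge\tfrac12-\varepsilon. \tag{11}$$

We have $\mathbb E\psi(z_k)\le-\Pr(|z_k|\le N/8)\le-c$, and $\psi$ is $(16/N)$-Lipschitz. For small $\delta$, the two concentration inequalities therefore give
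$$\Pr\Big(\sum_{k\in I}u_k\ge0\Big)\le Ce^{-c|I|/S}. \tag{12}$$
An interval as in (11) has length at least $N/3$. Hence $1/2-\varepsilon\le Cn^2e^{-cN/S}$, which proves (i).

For (ii), take $S=2M$. Cut time into blocks of length $m=\lceil aN\sqrt M\rceil$, where $a$ is a small constant. The event in (11) requires either a block with nonnegative sum, or a subinterval of a block with sum at least $N/6$. By (12), the first has probability at most $Ce^{-cN/\sqrt M}$ per block.

For the second, note that $\psi(z)+\psi(-z)\le0$, so $\psi(z)+\psi(z')\le16|z+z'|/N$. Every subinterval sum in a block is thus at most
$$\delta m+1+\frac{16}N\sum_{k\in\text{block}}|z_k+z_{k+1}|+\max_{I\subset\text{block}}\sum_{k\in I}u_k' . \tag{13}$$
The first term is at most $2aN$. The sequence $z_k+z_{k+1}$ has spectral density
$$w^2\,\frac{(1-\lambda^2)\,|1+e^{i\theta}|^2}{(1+\lambda)^2+|\lambda|\,|1+e^{i\theta}|^2}\le\frac{4w^2}M .$$
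Consequently the third term has mean at most $CaN$, and it exceeds its mean by $aN$ with probability at most $e^{-cN\sqrt M}$. The last term exceeds $N/12$ with probability at most $2e^{-cN^2/m}$.

For small $a$, (13) is therefore below $N/6$ except with probability $Ce^{-cN/\sqrt M}$. Summing over blocks gives $1/2-\varepsilon\le C(1+n/m)e^{-cN/\sqrt M}$, which proves (ii). ∎

## 5. Evaluation of the Adaptation Time

### 5.1. Proof of Theorem 1

We choose constants $K$, $j$ and $a\ge12$, in that order, depending only on $\varepsilon$. Set
$$N=\lceil a/\delta_0\rceil,\qquad w=N/K,\qquad M=\lceil4N/\delta_0\rceil,\qquad\lambda=-1+1/M,\qquad n=2jM .$$
Then $N^2/M\ge a/5$ and $4a\delta_0^{-2}\le M\le(4a+5)\delta_0^{-2}$. In this proof, $c$ is an absolute constant.

Take $K$ so large that $\Pr(z_0\le-N/3)\le\varepsilon/3$. Outside this event, $Y_0\ge-N/2$. We show that the walk is likely to exit by step $n$ and unlikely to exit at the bottom.

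*The walk exits.* The sequence $(-1)^kz_k$ has the law of $wU(k\theta)$. Here $U$ is the Ornstein–Uhlenbeck process with covariance $e^{-|t|}$, and $\theta=-\log(1-1/M)$ satisfies $1\le M\theta\le2$.

Started at $0$, the process $U$ stays above $K$ throughout $[1,4]$ with some probability $p=p(K)>0$. By monotonicity and symmetry, from any starting value it stays above $K$, or stays below $-K$, throughout $[1,4]$ with probability at least $p$.

Call $M$ consecutive samples a *burst* if they alternate between values above $N$ and values below $-N$. Given the past, each period of $2M$ steps contains a burst with probability at least $p$. Choose the integer $j$ so that $(1-p)^j\le\varepsilon/3$.

Condition on a signal that contains a burst. During the first burst, the increments of a walk that has not exited are $\eta_k\pm\mathbf 1\{\eta_k=0\}$, with alternating signs. These variables are independent, and their sum has mean at least $\delta_0M-1\ge3N$. The sum exceeds $2N$, which forces an exit, except with probability $2e^{-ca}$.

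*The walk does not exit at the bottom.* The variable $z_k+z_{k+1}$ has variance $2w^2/M$. Hence, except with probability $2jMe^{-K^2M/9}$, no two consecutive samples up to step $n$ are both at most $-N/3$. Condition on such a signal.

Put $\chi_k=1$ if $z_k>-N/3$, and $\chi_k=-1$ otherwise. The sum of $\chi_k$ over any interval is at least $-1$. When $Y_{k-1}\le-N/2$, the increment in (4) is at least
$$y_k=\eta_k+\mathbf 1\{\eta_k=0\}\chi_k=\delta+q\chi_k+y_k',$$
where the $y_k'$ are independent and centered. An exit at the bottom from $Y_0\ge-N/2$ thus requires an interval on which $\sum(\delta_0+y_k')\le-N/4$.

Cut time into $2j$ blocks of length $M$. If such an interval starts in a given block, one of two events occurs.

- The partial sums of $y'$ oscillate by $N/8$ within the block. This has probability at most $2e^{-ca}$.
- The sums of $\delta_0+y_k'$ started at the end of the block reach $-N/8$. Since $y_k\in[-1,1]$, Hoeffding's lemma makes $\exp(-2\delta_0\sum(\delta_0+y_k'))$ a supermartingale. This event therefore has probability at most $e^{-a/4}$.

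Altogether,
$$1-F(n)\le2\varepsilon/3+2jMe^{-K^2M/9}+(6j+2)e^{-ca}.$$
Since $M\ge4a$, this is at most $\varepsilon$ for large $a$. Lemma 1 gives $\tau\le2jM\le C\delta_0^{-2}$. ∎

### 5.2. Proof of Theorem 2

*Lower bound in (a).* Suppose $F(n)\ge1-\varepsilon$. Equation (5) and Lemmas 3 and 4(i) give
$$c/\delta\le C(N+w+\log n)\le C\log n .$$

*Upper bound in (a).* First replace the signal by the constant $-1/2$. The decision-maker is then essentially Tsetlin's automaton [15]. The walk (4) starts at $-1/2$. It moves toward that point with probability $P_B$ from above and $P_A$ from below. Both probabilities are bounded away from $1/2$ and $1$.

Put $o_A=P_A/(1-P_A)$ and $o_B=P_B/(1-P_B)$. An excursion from $-1/2$ has bounded mean duration. By the gambler's ruin formula, it exits at the top with probability of order $o_B^{-N}$, and at the bottom with probability of order $o_A^{-N}$.

Since $o_A/o_B\ge e^{4\delta}$, the choice $N=\lceil C/\delta\rceil$ gives an exit at the top within $n=\lceil Co_B^N\rceil\le e^{C/\delta}$ steps with probability at least $1-\varepsilon/2$. Now take $w$ so small that $z_k>-1$ for all $k\le n$ with probability at least $1-\varepsilon/2$. Monotonicity in the signal gives $F(n)\ge1-\varepsilon$.

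*Part (b).* Suppose $F(n)\ge1-\varepsilon$. As in Lemma 4, $\Pr(s_0(t)\le-N/w)\le\varepsilon$. Hence $N/w\ge x_0$ for some $x_0>0$ that depends only on $\varepsilon$ and the law of $s_0$. It follows that
$$\psi(z_k)\le2\cdot\mathbf 1\{z_k/w>x_0/8\}-1 .$$
The hypothesis with $x=x_0/8$ gives (12) with right side $Ce^{-c|I|}$. Equation (11) still holds, so $N\le C\log n$. Lemma 2 now gives $1/\delta\le C(\log n)^2$. ∎

### 5.3. Proof of Theorem 3

Throughout, suppose that $F(n)\ge1-\varepsilon$ for some $N$ and $w$. Then $w\le CN$, and $n\ge c\delta^{-2}$ by (2).

A stationary Gaussian sequence $Z$ with covariance $w^2\mu^{|k|}$, where $0<\mu<1$, can be represented after any bounded stopping time $\sigma$ as
$$Z_{\sigma+k}=\mu^k\big(Z_\sigma+wW(\mu^{-2k}-1)\big). \tag{14}$$
Here $W$ is a standard Brownian motion independent of the past.

**[CASE 1]** $-1<\lambda<-1+\delta^2$.

Put $M=1/(1+\lambda)$. Choose a small constant $\alpha_0$, and then a much smaller constant $\beta$. Suppose that $n\le\beta M$ and $\log n\le\beta\delta^{-1/2}$. Lemma 2 gives
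$$N\ge c/(\delta\log n)\ge c\beta^{-2}\log n .$$

Apply (14) to $(-1)^kz_k$. Except with probability $C\beta/\alpha_0^2$, we have $|z_k|\le|z_0|+\alpha_0N$ for all $k\le n$.

The event $(1-3\alpha_0)N\le|z_0|\le N$ has probability at most $C\alpha_0$. The event $z_0>N$ has probability at most $1/2$, and $z_0<-N$ gives an exit at the bottom.

In the remaining case, the signal stays below $(1-2\alpha_0)N$. Above $(1-\alpha_0)N$, the walk is then a simple random walk with drift $\delta-q<0$. It reaches the top by step $n$ with probability at most $Cne^{-c\alpha_0N}$. Hence
$$F(n)\le\tfrac12+C\alpha_0+C\beta/\alpha_0^2+Cn^{1-c\alpha_0/\beta^2}<1-\varepsilon,$$
a contradiction. Thus $n>\min\{\beta M,\exp(\beta\delta^{-1/2})\}$.

**[CASE 2]** $-1+\delta^2\le\lambda<0$.

For $\lambda\ge-1/2$, Theorem 2(a) with $S=3$ gives a stronger bound. Otherwise put
$$X=\delta^2n,\qquad\nu=\delta N,\qquad y=\sqrt{1+\lambda}\,/\delta\ge1,\qquad\Lambda=\log(2+X).$$
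Lemmas 2 and 4(ii) become
$$1\le C\nu\log(2+X/\nu^2),\qquad \nu y\le C\log(2+Xy/\nu).$$
The first inequality gives $\nu\ge c/\Lambda$. The second then gives $y\le C\Lambda(\Lambda+\log y)$, so $\Lambda\ge c\sqrt y$. Together with $X\ge c$, this yields $X\ge ce^{c\sqrt y}$, as required.

**[CASE 3]** $0\le\lambda<1$.

We show that the walks for the two labelings of the machines stay so close that they cannot exit at opposite ends.

Suppose that $L=\log n\le\delta^{-1/13}$ along a sequence $\delta\to0$. Then $L\to\infty$ by (2). Put $M=1/(1-\lambda)$. Lemmas 2 and 4(i), with $S=2M$, give
$$c/(\delta L)\le N\le CML. \tag{15}$$
In particular, $N/L\to\infty$ and $M\to\infty$.

*Step 1: coupling.* Let $Y'$ be the walk (4) with the same signal and with noise $\eta'$ of parameter $-\delta$. Couple the noises so that at each step $(\eta_k,\eta_k')=(1,-1)$ with probability $\delta$, and $\eta_k=\eta_k'$ otherwise.

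With probability at least $1-2\varepsilon$, both of the following occur by step $n$: $Y$ exits at the top, and $Y'$ exits at the bottom. Let $\sigma$ be the first exit time of either walk, truncated at $n$. The reflection $(z,\eta,\eta')\mapsto(-z,-\eta',-\eta)$ preserves the law. It therefore suffices to prove
$$\Pr(Y\text{ exits at the top at }\sigma,\ Y'\text{ exits at the bottom by step }n)\to0. \tag{16}$$

Let $r_0=\lceil CL\rceil$ with $C$ large. By Chernoff bounds and a union bound, the following hold within $[0,n]$ with probability tending to one.

- Every interval of length $\ell\ge r_0$ contains at least $3q\ell/4$ zeros of $\eta$, and the sums of $\eta$ and $\eta'$ over it have absolute value at most $q\ell/4$.
- Every interval of length $\ell$ contains at most $2\delta\ell+r_0$ disagreements between $\eta$ and $\eta'$.
- For all $j,k$, we have $|z_k|\le2w\sqrt L$ and $|z_k-z_j|\le4w\sqrt{L|k-j|/M}$.

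We work on this event. The first property has the following consequence.

$(*)$ *If $\langle z_k\rangle$ is strictly above (below) a walk for $\ell\ge r_0$ consecutive steps before its exit, that walk rises (falls) by at least $q\ell/2$.*

If $N>8w\sqrt L$, the signal would stay below $N/4$, and $(*)$ would prevent $Y$ from climbing from $N/2$ to the top. This would contradict $F(n)\ge1-\varepsilon$. Hence
$$N\le8w\sqrt L. \tag{17}$$

*Step 2: the walks stay close.* Set
$$\ell=\lceil6N/q\rceil,\qquad d=2(4\delta\ell+r_0),\qquad r=\lceil d/q\rceil,\qquad h=r+4w\sqrt{rL/M}.$$
By (15), $r_0\le r\le C\delta L^2N=o(N)$. By (15), (17) and $w\le CN$,
$$h/w\le C\sqrt\delta\,L^2,\qquad h/M\le C\sqrt\delta\,L^3,\qquad h=o(N). \tag{18}$$

Until $\sigma$, the gap $Y-Y'$ is nonnegative and increases only at disagreements. Its total increase in a block of $2\ell$ steps is at most $d$.

Suppose the gap is at least $6h$ throughout such a block that ends by $\sigma$. Put $\bar Y=(Y+Y')/2$. The quantity $z_k-\bar Y_{k-1}$ must change sign during the first $\ell$ steps, since otherwise $(*)$ would move one walk by $3N$. At the change of sign, its absolute value is at most $h$. It then remains at most $2h$ for the next $r$ steps.

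During these $r$ steps, $\langle z_k\rangle$ lies strictly between the walks, so each zero of $\eta$ reduces the gap by $2$. The total reduction is at least $3qr/2\ge d$. Thus the gap does not increase over the block.

If instead the gap falls below $6h$ somewhere in the block, it is at most $6h+d$ at the end. By induction, it is at most $6h+d$ at the end of every block. Since $d\le h$,
$$Y_k-Y_k'\le8h\qquad(k\le\sigma).$$

Now suppose that $Y$ exits at the top at $\sigma$. We may assume $\sigma\ge1$, since otherwise $Y'$ exits there too. There is an index $k$ with $\sigma-r\le k\le\sigma$ and $z_k\ge N-r$. If $\sigma\le r$, take $k=0$. Otherwise, if there were no such index, $(*)$ would force $Y$ to fall over its last $r$ steps. We conclude that
$$Y_\sigma'\ge N-8h,\qquad z_\sigma\ge N-h. \tag{19}$$

*Step 3: the second walk follows the first.* Apply (14) to $z$ at $\sigma$. For $k\le M/L^2$, we have
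$$\lambda^k\ge1-k/M\ge\tfrac12,\qquad 2k/M\le\lambda^{-2k}-1\le3k/M .$$
With probability tending to one, $W$ has two properties:

1. $|W|\le L^{-1/2}$ on $[0,3L^{-2}]$.
2. For some $v\in[\sqrt\delta\,L^4,\ L^{-2}]$, we have $W\ge\sqrt v$ throughout $[qv/4,3v]$.

For the second property, note that the event for a given $v$ has a positive probability independent of $v$. By Blumenthal's zero–one law, it almost surely occurs for some $v\in(0,1]$. Brownian scaling completes the argument, because the ratio of the endpoints of the allowed range is $\delta^{-1/2}L^{-6}\ge\delta^{-1/26}\to\infty$.

By (19) and property 1, the signal stays above $N/2$ for $M/L^2$ steps after $\sigma$. By $(*)$, $Y'$ cannot exit at the bottom in this period up to step $n$. This settles the case $\sigma+vM>n$.

Otherwise, property 2 gives
$$z_{\sigma+k}\ge N-h-Nv+\tfrac12w\sqrt v>N\qquad(qvM/8\le k\le vM).$$
Here we used $h/(w\sqrt v)\le C\delta^{1/4}$ and $N\sqrt v/w\le8L^{-1/2}$. Also, $vM\ge cLh$ by (18).

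Unless $Y'$ exits at the top first, $(*)$ shows that its net gain by step $\sigma+\lfloor vM\rfloor$ is at least
$$\tfrac q2\big(\tfrac78vM-1\big)-\tfrac q8vM>8h+1 .$$
By (19), it therefore exits at the top. This proves (16), which contradicts $1-2\varepsilon>0$. ∎

## 6. Conclusion

We have studied the unit-step decision-maker with the Gaussian signal (1), a fixed reward sum in $(1,2)$ and a small reward difference $\delta$. Suitable negative autocorrelation lowers its best worst-case adaptation time from $\exp(\Theta(1/\delta))$ to $\Theta(\delta^{-2})$. The resulting design rule is to match the correlation time $1/(1+\lambda)$ of the envelope to the $\delta^{-2}$ plays needed to compare the machines. Theorem 1 achieves this with of order $1/\delta$ threshold levels and an amplitude that is a fixed fraction of the threshold range. The Gaussian simulations in [3] concern a different measure at small $N$, but there too the most negative optimal values of $\lambda$ occur for the smallest reward difference.

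The lower bounds use the fact that the signal takes values near zero, and they do not apply to the two-level signal of [3, 4]. We do not claim that the stretched exponents in Theorems 2(b) and 3 are sharp. Their sharp values, the effect of a forgetting parameter, and the case of more than two arms remain open.

## References

[1] M. Naruse, Y. Terashima, A. Uchida, and S.-J. Kim, "Ultrafast photonic reinforcement learning based on laser chaos," *Scientific Reports* 7, 8772 (2017).

[2] N. Okada *et al.*, "Analysis on effectiveness of surrogate data-based laser chaos decision maker," *Complexity* (2021).

[3] N. Okada, T. Yamagami, N. Chauvet, Y. Ito, M. Hasegawa, and M. Naruse, "Theory of acceleration of decision making by correlated time sequences," arXiv:2203.16004 (2022).

[4] T. Yamagami, M. Hasegawa, T. Mihana, R. Horisaki, and A. Uchida, "Autocorrelation effects in a stochastic-process model for solving two-armed bandit problems," arXiv:2603.05559 (2026).

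[5] S.-J. Kim, "Correlation matching in constraint-guided physical search," arXiv:2606.03554 (2026).

[6] A. Wald, *Sequential Analysis*, Wiley (1947).

[7] S.-J. Kim, M. Aono, and E. Nameda, "Efficient decision-making by volume-conserving physical object," *New Journal of Physics* 17, 083023 (2015).

[8] C. R. Doering and J. C. Gadoua, "Resonant activation over a fluctuating barrier," *Physical Review Letters* 69, 2318 (1992).

[9] T. M. Cover and M. E. Hellman, "The two-armed-bandit problem with time-invariant finite memory," *IEEE Transactions on Information Theory* 16, 185 (1970).

[10] T. M. Cover, "A note on the two-armed bandit problem with finite memory," *Information and Control* 12, 371 (1968).

[11] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press (2013).

[12] D. Siegmund, "The equivalence of absorbing and reflecting barrier problems for stochastically monotone Markov processes," *Annals of Probability* 4, 914 (1976).

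[13] P. Erdős, "On a lemma of Littlewood and Offord," *Bulletin of the American Mathematical Society* 51, 898 (1945).

[14] L. Russo, "On the critical percolation probabilities," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 56, 229 (1981).
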